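# Counterexamples and classification theorems for duplomonotone reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragón Artacho and Fleming introduced duplomonotone mappings in order to compute steady states of reversible mass-action networks, and it has remained unknown whether all these networks are duplomonotone. We show that they are not, and we determine the extent of the property in several classes of reversible networks. A connected first-order network is duplomonotone exactly when it is a complete graph or a star and each species converts into all its neighbours with the same rate constant. A network of Michaelis–Menten mechanisms in which two enzymes share a metabolite is never duplomonotone. A general network is duplomonotone for all rate constants, with a common duplomonotonicity constant, exactly when its mapping is always the gradient of a convex function on the translates of the stoichiometric subspace. The weaker, infinitesimal form of the property fails for a network with two reversible reactions, whatever the rate constants. A connected first-order network has this weaker property for all rate constants exactly when it has at most five species or is the star with six. For general networks with given rate constants, recognizing either property is coNP-hard.

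**Keywords:** Generalized monotonicity, duplomonotone mapping, mass-action kinetics, steady state, derivative-free algorithm, computational complexity.

## 1 Introduction

Duplomonotonicity is a generalized monotonicity property that compares the values of a mapping $f$ only along the direction $-f(x)$. Aragón Artacho and Fleming [3] introduced it and proved that its strong form, together with a Lipschitz-type condition, makes three derivative-free algorithms linearly convergent. Their motivation was the steady-state equation of a reversible mass-action network in logarithmic variables. They verified duplomonotonicity for one network, a triangle of three species with unit rate constants [3, Example 2.14].

In 2026, Fleming and Thiele [6, Section 3.11] recorded that it is not known whether these mappings are duplomonotone in general, taking the property in its infinitesimal form $f(x)^T\nabla f(x)f(x)\ge 0$. Other methods for the same equation [1, 4] use derivatives and rest on different hypotheses. The closest structural results that we know concern Lyapunov functions valid for all kinetics [2, 5]. Those functions are piecewise linear and decrease along the dynamics of the concentrations, so they do not decide the question.

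In this paper we answer the question negatively, and we find how far the example of [3] can be extended.

- For given rate constants, we classify the duplomonotone networks whose complexes have disjoint supports, which include all first-order networks (Theorem 2.4), and the duplomonotone Michaelis–Menten networks (Theorem 2.6).
- For arbitrary stoichiometry, we characterize the networks that are duplomonotone for all rate constants with a common constant $\bar\tau$, even after a fixed linear change of variables and equations (Theorem 2.7). In every such case the iteration of [3] is a gradient method for a convex function. For indecomposable elementary networks with at least nine species, we obtain an explicit description (Corollary 2.10).
- The infinitesimal property fails for $A\rightleftharpoons 2B$, $B\rightleftharpoons 2C$ with any rate constants, and the line searches of [3] can then fail to terminate (Example 3.1). We list the connected first-order networks that have this property for all rate constants (Theorem 3.2).

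Section 2 deals with duplomonotonicity as defined in [3], and Section 3 with its infinitesimal form and the algorithms. Section 4 shows that, unless $\mathrm P=\mathrm{NP}$, the classifications in Theorems 2.4, 2.6 and 3.2 cannot be extended to polynomial-time tests for all networks.

All networks below are reversible. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $Df(x)$ for the derivative of $f$ at $x$. Species are identified with the unit vectors of $\mathbb R^m$.

## 2 Duplomonotone networks

Following [3], a function $f:\mathbb R^m\to\mathbb R^m$ is *duplomonotone* with constant $\bar\tau>0$ if

$$\langle f(x)-f(x-\tau f(x)),f(x)\rangle\ge0\quad\text{for all }x\in\mathbb R^m,\ \tau\in[0,\bar\tau].\tag{1}$$

We call a differentiable function *infinitesimally duplomonotone* if

$$Q(x):=\langle Df(x)f(x),f(x)\rangle\ge0\quad\text{for all }x\in\mathbb R^m.\tag{2}$$

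Differentiating at $\tau=0$ shows that (1) implies (2), see [3, Proposition 2.8].

**Definition 2.1.** A *network* is a finite simple graph without isolated vertices whose vertices, called *complexes*, are nonnegative integer vectors in $\mathbb R^m$. Each edge $y\rightleftharpoons z$ gives two *reactions* $y\to z$ and $z\to y$. Given *rate constants* $k_{yz}>0$, the mapping of the network is

$$f(x):=\sum_{y\to z}k_{yz}\,e^{\langle y,x\rangle}(y-z).\tag{3}$$

It takes values in the *stoichiometric subspace* $S$, spanned by the vectors $y-z$ of the reactions. The network is *mass-conserving* if some positive vector is orthogonal to $S$. It is *first-order* if its complexes are the $m$ unit vectors, and *homogeneous* if some $\omega\in\mathbb R^m$ satisfies $\langle y,\omega\rangle=1$ for every complex $y$.

With unit rate constants, (3) is the mapping $([F,R]-[R,F])\exp([F,R]^Tx)$ of [3]. It is convenient to group its terms by complexes. Put $k_{yz}:=0$ for nonadjacent complexes, and set

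$$p_{yz}:=\frac{k_{yz}}{\sum_{w}k_{yw}},\qquad v_y:=y-\sum_zp_{yz}z,\qquad u_y(x):=e^{\langle y,x\rangle}\sum_zk_{yz}.$$

To any vector $u\ge0$ indexed by the complexes we associate

$$d_y:=u_y-\sum_zu_zp_{zy},\qquad g:=\sum_yu_yv_y=\sum_yd_y\,y,\qquad g_y:=\langle y,g\rangle,$$

and

$$\Psi(u,\tau):=\sum_yu_y\langle v_y,g\rangle\left(1-e^{-\tau g_y}\right).\tag{4}$$

Note that $\sum_yd_y=0$. For $u=u(x)$ we have $g=f(x)$, and (4) is the left-hand side of (1). Let $U$ be the closure of $\{u(x):x\in\mathbb R^m\}$. If the complexes are linearly independent, then the network is homogeneous and $U$ is the whole nonnegative orthant.

**Lemma 2.2.** *The mapping of a homogeneous network is duplomonotone if and only if $\Psi(u,\tau)\ge0$ for all $u\in U$ and all $\tau\ge0$. In that case, if $u\in U$ and $b$ is the only complex satisfying both $u_b>0$ and $g_b<0$, then $\langle v_b,g\rangle\le0$.*

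*Proof.* We have $u(x+t\omega)=e^tu(x)$ and $\Psi(\lambda u,\tau)=\lambda^2\Psi(u,\lambda\tau)$ for $\lambda>0$. Hence (1) for one value of $\bar\tau$ implies it for every value, and the first assertion follows by continuity. In the second assertion, all terms of (4) other than that of $b$ remain bounded as $\tau\to\infty$. If $\langle v_b,g\rangle>0$, the term of $b$ tends to $-\infty$. ∎

For stars we shall use the following sufficient condition.

**Lemma 2.3.** *Let the network be a star with centre $b$, and let $u\ge0$. Suppose that*

(a) *$\langle v_b,g\rangle=\mu g_b$ for some $\mu\ge1$;*

(b) *if $g_b>0$, then $d_b>0$;*

(c) *if $g_b<0$, then $d_y<0$ for every leaf $y$ with $g_y<0$.*

*Then $\Psi(u,\tau)\ge0$ for all $\tau\ge0$.*

*Proof.* Write $\psi(t):=1-e^{-\tau t}$. By (a), the term of $b$ in (4) is at least $u_bg_b\psi(g_b)\ge0$. The term of a leaf $y$ is $u_y(g_y-g_b)\psi(g_y)$. It is nonnegative unless $g_y$ lies strictly between $0$ and $g_b$, and then it is at least $-u_yg_b\psi(g_b)$. Let $I$ be the set of these exceptional leaves. It suffices to show that $\sum_{y\in I}u_y\le u_b$.

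If $g_b>0$, this follows from $u_b-\sum_{y\ne b}u_y=d_b>0$. If $g_b<0$, then $u_y-p_{by}u_b=d_y<0$ for each $y\in I$, and we sum over $I$. If $g_b=0$, then $I$ is empty. ∎

We can now give the first classification.

**Theorem 2.4.** *Suppose that the complexes are nonzero and have pairwise disjoint supports. Then $f$ is duplomonotone if and only if the following two conditions hold:*

(i) *every connected component of the network is a complete graph or a star;*

(ii) *for each complex $y$, the number $k_{yz}\|z\|^2$ is the same for all neighbours $z$ of $y$.*

*Proof.* The complexes are linearly independent, so Lemma 2.2 applies to all $u\ge0$. Different components involve different species, and $\Psi$ is the sum of the corresponding functions of the components. We may therefore assume that the network is connected. Orthogonality of the complexes gives

$$g_y=\|y\|^2d_y,\qquad \langle v_y,g\rangle=g_y-\sum_zp_{yz}\|z\|^2d_z.\tag{5}$$

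Suppose that $f$ is duplomonotone. Let $b$ be a complex with at least two neighbours, and let $c,z$ be any two distinct complexes different from $b$. We claim that

$$p_{bz}\|z\|^2\le p_{bc}\|c\|^2.\tag{6}$$

Consider the irreducible Markov chain with transition probabilities $p$. For $y\ne z$, let $u^y_w$ be the expected number of visits to $w$, counting time zero, that the chain started at $y$ makes before it first reaches $z$. Then $u^y\ge0$, $u^y_z=0$ and $u_y^y\ge1$. The vector $d$ associated with $u^y$ is $\delta_y-\delta_z$, where $\delta_y$ is the indicator vector of $y$.

Choose a neighbour $a\ne z$ of $b$. Conditioning on the first step gives $u^a\ge p_{ab}u^b$. Hence, for $0<\varepsilon<p_{ab}$, the vector

$$u:=u^c+\varepsilon u^a-\varepsilon^2u^b$$

satisfies $u\ge0$, $u_b>0$ and $u_z=0$. Its associated vector is

$$d=\delta_c+\varepsilon\delta_a-\varepsilon^2\delta_b-(1+\varepsilon-\varepsilon^2)\delta_z.$$

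By (5), $b$ is the only complex with $u_b>0$ and $g_b<0$. Lemma 2.2 gives $\langle v_b,g\rangle\le0$, and letting $\varepsilon\to0$ proves (6).

Exchanging $c$ and $z$ gives equality in (6). Thus every complex with at least two neighbours is adjacent to all the others and satisfies (ii). If there are two such complexes, then every complex has at least two neighbours and the graph is complete. If there is exactly one, the graph is a star. If there is none, it is a single edge.

Conversely, assume (i) and (ii). Let $y$ be adjacent to all other complexes, and let $\gamma_y$ be the common value of $p_{yz}\|z\|^2$. Since $\sum_{z\ne y}d_z=-d_y$, formula (5) becomes

$$\langle v_y,g\rangle=\left(1+\gamma_y/\|y\|^2\right)g_y.$$

For a complete graph, every term of (4) is therefore nonnegative. For a star, this identity and (5) give the hypotheses of Lemma 2.3. ∎

**Remark 2.5.** (i) Changing any one of the six rate constants of the triangle in [3, Example 2.14], by any amount, destroys its duplomonotonicity.

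(ii) The stars in Theorem 2.4 with at least three complexes are duplomonotone, although they fail to be monotone even on some translate of $S$. Indeed, let $b$ be the centre and $y$ a leaf, and choose $\xi\in S$ with $0<\langle y,\xi\rangle<\langle b,\xi\rangle$. Then

$$\langle Df(x)\xi,\xi\rangle=\sum_zu_z(x)\langle v_z,\xi\rangle\langle z,\xi\rangle$$

is negative when $u_y(x)$ is large compared with the other entries of $u(x)$.

In metabolic models the complexes overlap. A *Michaelis–Menten network* consists of mechanisms

$$E_j+s_j\rightleftharpoons C_j\rightleftharpoons E_j+s_j',\qquad j=1,\dots,n.$$

Here the $2n$ species $E_j,C_j$ are distinct, and $s_j,s_j'$ are nonzero complexes with disjoint supports, formed from the remaining species, called *metabolites*. Denote by $\kappa_j$ and $\kappa_j'$ the rate constants of $C_j\to E_j+s_j$ and $C_j\to E_j+s_j'$.

**Theorem 2.6.** *The mapping of a Michaelis–Menten network is duplomonotone if and only if no metabolite occurs in two mechanisms and $\kappa_j\|s_j\|^2=\kappa_j'\|s_j'\|^2$ for every $j$.*

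*Proof.* The network is homogeneous: take $\omega:=\sum_j(E_j+C_j)$.

Suppose that two mechanisms share a metabolite, say $s_1$ meets $s_2$ or $s_2'$. Put $y:=E_1+s_1$ and $z:=C_2$. Then $v_y=y-C_1$, and

$$\theta:=-\langle y,v_z\rangle=-\langle v_y,v_z\rangle>0.$$

For $\alpha>0$, the vector $u:=\alpha\delta_y+\delta_z$ belongs to $U$. To see this, fix suitable values of the coordinates of $x$ in the support of $y+z$, and let all the others tend to $-\infty$. For this vector,

$$g_z=1,\qquad g_y=\alpha\|y\|^2-\theta,\qquad\langle v_y,g\rangle=\alpha(\|y\|^2+1)-\theta.$$

We can choose $\alpha$ so that $g_y<0<\langle v_y,g\rangle$. By Lemma 2.2, $f$ is not duplomonotone.

If no metabolite is shared, the complexes are linearly independent and $\Psi$ splits over the mechanisms. It remains to consider one mechanism. Write $b:=C$, $y:=E+s$, $z:=E+s'$, and set $\gamma:=p_{by}\|s\|^2$ and $\gamma':=p_{bz}\|s'\|^2$. Then

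$$g_b=d_b,\qquad g_y=\|s\|^2d_y-d_b,\qquad g_z=\|s'\|^2d_z-d_b,$$

and

$$\langle v_b,g\rangle=2d_b-\gamma d_y-\gamma'd_z.$$

If $\gamma=\gamma'$, Lemma 2.3 applies with $\mu=2+\gamma$.

Conversely, let $f$ be duplomonotone and take $u:=\delta_b+(1+\varepsilon)\delta_y$ with $\varepsilon>0$. Then $d_b=-\varepsilon$, $d_y=p_{bz}+\varepsilon$ and $d_z=-p_{bz}$, so $g_b<0<g_y$. Applying Lemma 2.2 and letting $\varepsilon\to0$, we get $\gamma'\le\gamma$. By symmetry, $\gamma=\gamma'$. ∎

Rate constants are often unknown, so one would like duplomonotonicity to follow from the stoichiometry alone. One might also hope to obtain it by a linear change of the variables and of the equations. The next theorem covers both possibilities. The original mapping corresponds to $M=N=I$.

**Theorem 2.7.** *Fix a network and matrices $M,N\in\mathbb R^{m\times m}$ with $N$ invertible. Set $h(x):=Nf(Mx)$, and let $P$ be the orthogonal projection onto $NS$. The following properties are equivalent:*

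(i) *there is $\bar\tau>0$ such that, for all rate constants, $h$ is duplomonotone with constant $\bar\tau$;*

(ii) *for every reaction $y\to z$ there is $\lambda\ge0$ such that $PM^Ty=\lambda N(y-z)$;*

(iii) *for all rate constants and all $x\in\mathbb R^m$, the mapping $\xi\mapsto h(x+\xi)$ is the gradient of a convex function on $NS$.*

*Proof.* For a reaction $r=(y\to z)$, write $a_r:=N(y-z)$ and $b_r:=M^Ty$, and let $\bar r$ be the reverse reaction. Then $a_{\bar r}=-a_r\ne0$ and

$$h(x)=\sum_rk_re^{\langle b_r,x\rangle}a_r.$$

If (ii) holds, with coefficients $\lambda_r$, then (iii) holds with the convex function

$$\Phi(\xi):=\sum_rk_re^{\langle b_r,x\rangle}\int_0^{\langle a_r,\xi\rangle}e^{\lambda_rt}\,dt.\tag{7}$$

Since $h(x)\in NS$, property (iii) implies (i) for every $\bar\tau$.

Assume (i), and evaluate the duplomonotonicity inequality at $x=0$. By scaling the rate constants and using continuity, we obtain

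$$\sum_rk_r\langle a_r,g\rangle\left(1-e^{-\tau\langle b_r,g\rangle}\right)\ge0,\qquad g:=\sum_rk_ra_r,\tag{8}$$

for all $k\ge0$ and all $\tau\ge0$. Taking only one $k_r$ positive gives $\langle b_r,a_r\rangle\ge0$.

Let $r,s$ be reactions with $a_r,a_s$ linearly independent, and let $g_0$ be the projection of $a_s$ onto $a_r^\perp$. We claim that

$$\langle b_r,g_0\rangle\ge0\quad\text{and}\quad\langle b_{\bar r},g_0\rangle\ge0.\tag{9}$$

The claim is symmetric in $r$ and $\bar r$, so we may assume that $g_0=a_s+\alpha a_r$ with $\alpha\ge0$.

First take $k_s=1$, $k_r=\alpha+\varepsilon$, and all other constants zero. Then $g=g_0+\varepsilon a_r$, and both $\langle a_r,g\rangle$ and $\langle a_s,g\rangle$ are positive for small $\varepsilon>0$. Both terms of (8) are bounded above as $\tau\to\infty$, so neither can tend to $-\infty$. Hence $\langle b_r,g\rangle\ge0$, and letting $\varepsilon\to0$ gives the first inequality in (9).

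Now take in addition $k_{\bar r}=2\varepsilon$, so that $g=g_0-\varepsilon a_r$. Both $\langle a_{\bar r},g\rangle$ and $\langle a_s,g\rangle$ are positive. If $\langle b_{\bar r},g_0\rangle<0$, then for small $\varepsilon$ we have

$$\langle b_{\bar r},g\rangle<\min\{0,\langle b_r,g\rangle\}.$$

As $\tau\to\infty$, the term of $\bar r$ in (8) tends to $-\infty$ and dominates that of $r$, while the term of $s$ is bounded above. This contradiction proves (9).

Replacing $s$ by $\bar s$ changes the sign of $g_0$, so $\langle b_r,g_0\rangle=0$. As $s$ varies, the vectors $g_0$ span $NS\cap a_r^\perp$. Thus $Pb_r$ is a multiple of $a_r$, and the multiple is nonnegative because $\langle b_r,a_r\rangle\ge0$. ∎

**Remark 2.8.** (i) If the network is homogeneous and $M$ is invertible, one may let $\bar\tau$ depend on the rate constants in Theorem 2.7(i), by the scaling argument of Lemma 2.2. We do not claim this for other networks.

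(ii) If two reactions leaving a complex $y$ have linearly independent vectors, condition (ii) forces $PM^Ty=0$. In particular, no fixed invertible $M,N$ make the triangle of [3] duplomonotone for all rate constants.

(iii) Let $M=N=I$, and suppose that the two sides of each reaction have disjoint supports. Taking the inner product with $y-z$ shows that $\lambda$ must equal $\|y\|^2/(\|y\|^2+\|z\|^2)$. Condition (ii) then says that each reaction carries its own conservation law:

$$\|z\|^2y+\|y\|^2z\in S^\perp\quad\text{for every edge }y\rightleftharpoons z.\tag{10}$$

**Example 2.9.** Suppose that the species are matched in pairs, and let $y\mapsto\bar y$ be the linear map that exchanges the members of every pair. A *two-state network* is one in which every edge has the form $y\rightleftharpoons\bar y$. Group transfers $X+\bar Y\rightleftharpoons\bar X+Y$ are of this form. Since $y+\bar y\in S^\perp$, Theorem 2.7(ii) holds with $M=N=I$ and $\lambda=1/2$. Hence two-state networks are duplomonotone for all rate constants and every $\bar\tau$.

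Call a network *elementary* if each complex consists of one or two molecules and the two sides of each reaction have disjoint supports. Call it *indecomposable* if the species cannot be split into two nonempty sets such that each reaction involves only one of the sets. Apart from small networks, Example 2.9 accounts for all cases in this class.

**Corollary 2.10.** *An indecomposable elementary network with at least nine species is duplomonotone for all rate constants, with a common constant $\bar\tau$, if and only if it is a two-state network.*

*Proof.* Only necessity remains to be shown, so assume (10). The table lists the possible edges, with the vector $a=y-z$ and the vector $c$ in (10), both up to a factor.

| Type | Edge | $a$ | $c$ |
|---|---|---|---|
| 1 | $A\rightleftharpoons B$ or $2A\rightleftharpoons2B$ | $A-B$ | $A+B$ |
| 2 | $A+B\rightleftharpoons C+D$ | $A+B-C-D$ | $A+B+C+D$ |
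| 3 | $2A\rightleftharpoons B$ | $2A-B$ | $A+2B$ |
| 4 | $A+B\rightleftharpoons C$ | $A+B-C$ | $A+B+2C$ |
| 5 | $A+B\rightleftharpoons2C$ | $A+B-2C$ | $A+B+C$ |

Any two edges satisfy $\langle c,a'\rangle=\langle c',a\rangle=0$. Hence they cannot share exactly one species. If they share exactly two, these lie on opposite sides of both edges. Moreover, $c$ has equal entries on these two species if and only if $a'$ has entries of equal absolute value on them, and likewise for $c'$ and $a$. By the table, both types then belong to $\{1,2\}$, or both equal 3, or they are 4 and 5. An edge of type 2 cannot share three species with one of type 4 or 5, since one of the two inner products would be $\pm1$. By indecomposability, all types belong to one of the sets $\{1,2\}$, $\{3\}$, $\{4,5\}$.

In the case $\{3\}$ there are only two species. In the case $\{4,5\}$ the supports of the edges are triples, and two triples that meet share at least two species. Meeting is therefore a transitive relation, so any two supports meet. Edges with different supports must have different types. Thus there are at most two supports and at most four species.

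We are left with types 1 and 2. A support of type 1 is contained in every support that it meets. Hence the supports of type 2 cover all species and form a connected family. They have size four and even pairwise intersections, so their indicator vectors generate a self-orthogonal binary code, all of whose weights are divisible by four. This code is indecomposable, because in a direct sum each generator would lie in one summand.

By a theorem of Pless and Sloane [9], an indecomposable self-orthogonal binary code of length $m$ generated by words of weight four is $e_7$ (with $m=7$), $e_8$ (with $m=8$), or $d_m$. In the last case the coordinates are matched in pairs, and the words are the unions of an even number of pairs. Since $m\ge9$, every support $T$ of type 2 is a union of two pairs.

By connectedness, $T$ meets a different support $T'$ of type 2, necessarily in one pair. The members of that pair lie on opposite sides of every edge with support $T$, and hence so do the members of the other pair. Finally, a support of type 1 contained in $T$ cannot meet $T'$ in exactly one species, so it is one of the two pairs. Thus the network is two-state. ∎

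Some restriction on the size is needed. The network $A+B\rightleftharpoons C+D$, $A+E\rightleftharpoons C+F$, $A+G\rightleftharpoons D+F$ satisfies (10) and has seven species.

## 3 Infinitesimal duplomonotonicity and derivative-free algorithms

The obstructions in Section 2 involve long displacements $\tau f(x)$, which a line search could avoid. For short steps the relevant quantity is $Q$, since the derivative of $\|f(x-\lambda f(x))\|^2$ at $\lambda=0$ is $-2Q(x)$. In terms of the *fluxes* $w_{yz}:=k_{yz}e^{\langle y,x\rangle}$, we have

$$f=\sum_{y\to z}w_{yz}(y-z),\qquad Q=\sum_{y\to z}w_{yz}\langle y-z,f\rangle\langle y,f\rangle.\tag{11}$$

A single edge whose sides have disjoint supports satisfies (10), and hence (2). The next example shows that two edges suffice to violate (2).

**Example 3.1.** Consider the mass-conserving network

$$A\rightleftharpoons2B,\qquad B\rightleftharpoons2C,$$

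which describes the dissociation of a tetramer into dimers and monomers. Fix any rate constants, and let $k_1,k_2$ be those of $A\to2B$ and $B\to2C$. Let $x_\varepsilon$ be the componentwise logarithm of $(2\varepsilon/k_1,\,3\varepsilon/k_2,\,\varepsilon)$.

The two reverse fluxes at $x_\varepsilon$ are $O(\varepsilon^2)$. Hence, as $\varepsilon\to0$, the mappings $\xi\mapsto f(x_\varepsilon+\xi)/\varepsilon$ converge in $C^1$ on bounded sets to

$$\xi\mapsto2e^{\xi_1}(1,-2,0)^T+3e^{\xi_2}(0,1,-2)^T.$$

In particular, $f(x_\varepsilon)/\varepsilon\to(2,-1,-6)^T$, and (11) gives

$$Q(x_\varepsilon)/\varepsilon^3\to2\cdot4\cdot2+3\cdot11\cdot(-1)=-17.$$

Thus $f$ is not infinitesimally duplomonotone for any choice of rate constants.

Now fix $\Lambda>0$. The same convergence shows that

$$\varepsilon^{-3}\frac{d}{d\lambda}\|f(x_\varepsilon-\lambda f(x_\varepsilon))\|^2\to34$$

uniformly for $\lambda\in[0,\Lambda]$. By continuity, there is a nonempty open set of points at which every step size in $(0,\Lambda]$ increases the residual. Algorithms 1 and 3 of [3] try step sizes from a bounded interval determined by their parameters, and accept only steps that decrease the residual. From such a point, with a precision smaller than the initial residual, their first line search never terminates.

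For first-order networks the infinitesimal property is much less rigid than (1), but it holds for all rate constants only in small networks.

**Theorem 3.2.** *A connected first-order network is infinitesimally duplomonotone for all rate constants if and only if it has at most five species or is the star with six species. In these cases, $Q(x)>0$ whenever $f(x)\ne0$.*

*Proof.* By (11), $f_i=\sum_j(w_{ij}-w_{ji})$ and $Q=\sum_{i\to j}w_{ij}f_i(f_i-f_j)$. Since $2f_i(f_i-f_j)=f_i^2-f_j^2+(f_i-f_j)^2$, it follows that

$$2Q=\sum_if_i^3+\sum_{i\to j}w_{ij}(f_i-f_j)^2.\tag{12}$$

We shall use the function $\varphi(a):=a(1-a)(1-2a)$, whose maximum on $[0,1]$ is $\sqrt3/18<1/10$.

*At most five species.* Suppose that $f\ne0$. Order the species so that $f_1\ge\dots\ge f_m$, and put $s_l:=f_1+\dots+f_l\ge0$. The total flux from $\{1,\dots,l\}$ to its complement is at least $s_l$. Moreover, $(f_i-f_j)^2\ge\sum_{i\le l<j}(f_l-f_{l+1})^2$ for $i<j$. Therefore (12) and summation by parts give

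$$Q\ge\frac12\sum_if_i^3+\frac12\sum_{l<m}s_l(f_l-f_{l+1})^2=\sum_{l<m}s_lf_l(f_l-f_{l+1}).\tag{13}$$

Let $n$ be the number of positive entries of $f$, and scale the fluxes so that $s_n=1$. Write the remaining entries as $-a_1,\dots,-a_q$, where $q=m-n$, $0\le a_1\le\dots\le a_q$ and $\sum_i a_i=1$. Put $\Delta_l:=f_l-f_{l+1}$ for $l<n$, and $\Delta_n:=f_n$. Then (13) reads

$$Q\ge\Pi+f_na_1-\Gamma,$$

where

$$\Pi:=\sum_{l\le n}s_lf_l\Delta_l,\qquad\Gamma:=\sum_{i<q}s_{n+i}\,a_i(a_{i+1}-a_i).$$

Summation by parts, convexity of the cube and $s_l\ge l/n$ yield

$$2\Pi=\sum_{l\le n}f_l^3+\sum_{l\le n}s_l\Delta_l^2\ge\frac1{n^2}+\frac1n\sum_{l\le n}l\Delta_l^2,\qquad\sum_{l\le n}l\Delta_l=1.\tag{14}$$

If $q=1$, then $\Gamma=0$ and $Q>0$. Assume that $q\ge2$, so that $n\le3$.

If $n=1$, then $\Pi=1$ and $\Gamma\le\sum_{i<q}a_i(a_{i+1}-a_i)\le a_q^2/2\le1/2$.

If $n=2$, then (14) and the Cauchy–Schwarz inequality give $\Pi\ge5/24$. For $q=2$ we have $\Gamma=\varphi(a_1)<1/10$. For $q=3$ we have

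$$\Gamma\le a_1(a_2-a_1)+a_2(a_3-a_2)\le\tfrac14a_2^2+a_2(1-2a_2)\le\tfrac17.$$

Thus $Q>0$ when $n\le2$.

If $n=3$, then $q=2$. Write $t:=f_3$ and $a:=a_1\le1/2$. By the Cauchy–Schwarz inequality, $\Delta_1^2+2\Delta_2^2\ge(1-3t)^2/3$, so (14) gives $\Pi\ge\frac1{12}+(t-\frac16)^2$. Minimizing over $t$, we obtain

$$Q\ge\tfrac1{12}+\tfrac16a-\tfrac14a^2-\varphi(a).$$

For $a\le1/4$ the right-hand side is at least $\frac94a^2-\frac56a+\frac1{12}$, which is positive because its discriminant is negative. For $1/4\le a\le1/2$ it is at least $\frac5{48}-\frac1{10}>0$.

*The star with six species.* Suppose again that $f\ne0$. Let $c$ be the entry of $f$ at the centre, and denote its positive and negative entries at the leaves by $\alpha_i$ and $-\beta_j$. By (12), cancelling opposite fluxes on an edge does not increase $Q$. Hence

$$Q\ge\sum_i\alpha_i^2(\alpha_i-c)+\sum_j\beta_jc(c+\beta_j),\qquad\sum_j\beta_j=c+\sum_i\alpha_i.$$

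If $c\ge0$, this gives $Q\ge\sum_i\alpha_i(\alpha_i^2-c\alpha_i+c^2)+c^3>0$. If $c<0$ and no leaf has a negative entry, then $Q>0$ as well.

Otherwise, $c=-a<0$ and there are at most four numbers $\alpha_i$. Scale the fluxes so that $\sum_i\alpha_i=1$. Then $a\in(0,1)$ and $\sum_j\beta_j^2\le(1-a)^2$, whence

$$Q\ge\tfrac1{16}+\tfrac14a-\varphi(a).$$

For $a\le1/4$ this is at least $\frac52a^2-\frac34a+\frac1{16}$, again a positive quadratic. For $a\ge1/4$ it is at least $\frac18-\frac1{10}>0$.

*All other networks.* At $x=0$ the fluxes are the rate constants. By continuity, it suffices to find nonnegative fluxes with $Q<0$. Root a spanning tree at a leaf $z$, and let $b$ be the neighbour of $z$. We prescribe a vector $f$ with sum zero, and send along each tree edge, towards the root, the sum of the entries of $f$ in the subtree behind that edge. These fluxes produce $f$, and they are positive for both choices below.

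If $m\ge7$, take $f_z=-5/6$, $f_b=-1/6$, and all other entries equal to $1/(m-2)$. Edges between equal entries contribute nothing to $Q$, so

$$Q=\frac1{m-2}\left(\frac1{m-2}+\frac16\right)-\frac5{54}\le\frac{11}{150}-\frac5{54}<0.$$

If $m=6$ and the network is not a star, then it has a spanning tree that is not a star. Such a tree has two distinct vertices adjacent to leaves, and their degrees add up to at most six. We can therefore choose $z$ so that $b$ has degree at most three in the tree. Take $f_z=-42$ and $f_b=-8$. Among the other four vertices, assign the value $10$ to two that are closest to $b$, and $15$ to the remaining two. The total flux from the value $15$ to the value $10$ is $30$. The flux into $b$ is $50$, and all of it comes from vertices with value $10$. Hence

$$Q=30\cdot15\cdot5+50\cdot10\cdot18-42\cdot8\cdot34=-174<0.\qquad∎$$

For two-state networks and for the networks of Theorem 3.2, the residual argument of [3, Section 3] works from every initial point, with constants that depend on that point.

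**Corollary 3.3.** *Consider a two-state network, a connected first-order network with at most five species, or the first-order star with six species. Fix any rate constants and any $x_0\in\mathbb R^m$. Then there are $\sigma,\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, the iteration $x_{j+1}:=x_j-\lambda f(x_j)$ satisfies*

$$\|f(x_{j+1})\|^2\le(1-\sigma\lambda)\|f(x_j)\|^2$$

*and converges to a zero of $f$.*

*Proof.* Let $K:=\{x\in x_0+S:\|f(x)\|\le\|f(x_0)\|\}$. We first show that $K$ is compact and that $Q\ge\sigma\|f\|^2$ on $K$ for some $\sigma>0$.

For a two-state network, all the coefficients $\lambda_r$ in (7) equal $1/2$. The vectors $a_r$ span $S$ and come in opposite pairs. Hence $\Phi$ has a positive definite Hessian on $S$ and grows superlinearly, which gives both assertions.

For a connected first-order network, $f(x)=Le^x$, where the kernel of $L$ is spanned by a positive vector $\pi$. On $K$, the vector $e^x$ stays within bounded distance of $\mathbb R\pi$, and $\sum_ix_i$ is constant. It follows that the coordinates of $x$ are bounded above, and then also below. Thus $K$ is compact and the fluxes are bounded away from zero on it. By (12), connectedness and $\sum_if_i=0$, there is $c>0$ with $2Q\ge c\|f\|^2-\|f\|^3$ on $K$. This gives the required bound where $\|f\|\le c/2$. On the rest of $K$, it follows from Theorem 3.2 and compactness.

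Taylor's formula now yields $C>0$ such that

$$\|f(x-\lambda f(x))\|^2\le(1-2\sigma\lambda+C\lambda^2)\|f(x)\|^2\quad\text{for }x\in K,\ \lambda\in[0,1].$$

Take $\lambda_0:=\min\{1,\sigma/C,1/(2\sigma)\}$. The iterates remain in $K$ and satisfy the stated estimate. The steps are therefore summable, and the limit is a zero of $f$. ∎

## 4 Complexity of recognizing duplomonotone networks

Condition (ii) of Theorem 2.7 can be checked by linear algebra. We now show that the other recognition problems are hard for general networks. We use two known results.

- By the Motzkin–Straus theorem [8], if a graph has adjacency matrix $H$ and independence number $\alpha$, then the minimum of $t^T(I+H)t$ over the standard simplex is $1/\alpha$.
- By Hendrickx and Olshevsky [7], unless $\mathrm P=\mathrm{NP}$, the norm $\|T\|_{3\to3}:=\max_{t\ne0}\|Tt\|_3/\|t\|_3$ of an integer matrix cannot be computed to relative error $\eta$ in time polynomial in the size of $T$ and $1/\eta$.

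**Theorem 4.1.** *The following assertions hold.*

(i) *Given a mass-conserving network with at most five molecules in each complex, and rational rate constants, it is coNP-hard to decide whether $f$ is duplomonotone. The same is true of infinitesimal duplomonotonicity.*

(ii) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides whether a mass-conserving network, with complexes of unrestricted size, is infinitesimally duplomonotone for all rate constants.*

*Proof.* (i) Take a graph on $n$ vertices and an integer $\ell\ge1$. Set

$$p(t):=\ell\,t^T(I+H)t,\qquad q(t):=\Big(\sum_it_i\Big)^2,\qquad\varepsilon:=\frac1{5(\ell+1)}.$$

The species are $A,B,W_1,\dots,W_n$. For each monomial $c\,t_it_j$ of $p$, include the edge

$$2A+B+W_i+W_j\rightleftharpoons A+2B+W_i+W_j,$$

and for each monomial $c\,t_it_j$ of $q$, include the edge

$$2A+B+W_i+W_j\rightleftharpoons3A+W_i+W_j.$$

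In both cases the forward rate constant is $c$ and the reverse one is $\varepsilon c$. Every reaction preserves the number of molecules.

Write $e^x=(a,b,t)$. Then $f(x)=\phi(x)(A-B)$, where

$$\phi=(p-q)a^2b-\varepsilon p\,ab^2+\varepsilon q\,a^3.$$

The derivative of $\phi$ with respect to $x$ in the direction $A-B$ is

$$\phi'=(p-q)a^2b+\varepsilon p\,ab^2+3\varepsilon q\,a^3,$$

and $Q=2\phi^2\phi'$.

If $\alpha\le\ell$, then $p\ge q$ on the nonnegative orthant. Hence $f$ is monotone on every line with direction $A-B$, and so it is duplomonotone.

If $\alpha\ge\ell+1$, some $t$ in the simplex satisfies $p(t)\le\ell/(\ell+1)$ and $q(t)=1$. At $a=b=1$ we obtain

$$\phi=(1-\varepsilon)(p-q)\ne0,\qquad\phi'\le-\frac1{\ell+1}+4\varepsilon<0.$$

We still have $\phi\ne0$ and $\phi'<0$ for nearby positive $t$, so (2) fails. Thus each of the two properties is equivalent to $\alpha\le\ell$, which is coNP-hard to decide.

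(ii) Let $T$ be an integer matrix, let $R$ consist of the rows of $T$ and of $-T$, and let $\nu$ be a positive integer. For each column $l$, introduce species $A_l,B_l$ and the edge $\nu A_l\rightleftharpoons\nu B_l$. For each row $j$ of $R$, introduce species $C_j,D_j$ and the edge

$$C_j+c_j\rightleftharpoons D_j+c_j,\qquad c_j:=\sum_l\left(R_{jl}^+A_l+R_{jl}^-B_l\right),$$

where $R_{jl}^\pm$ are the positive and negative parts of $R_{jl}$. Again every reaction preserves the number of molecules.

Put $t_l:=f_{A_l}=-f_{B_l}$ and $s_j:=f_{C_j}=-f_{D_j}$, so that $\langle c_j,f\rangle=(Rt)_j$. Denote the two fluxes on an edge by $w^+$ and $w^-$. By (11), the edge of column $l$ contributes $2\nu^2t_l^2(w^++w^-)$ to $Q$, with $t_l=\nu(w^+-w^-)$. The edge of row $j$ contributes $2s_j^2\left(w^++w^-+(Rt)_j\right)$, with $s_j=w^+-w^-$. The vectors $s,t$ are arbitrary, and the infimum of $Q$ over the positive fluxes that produce them is

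$$2\nu\|t\|_3^3+2\sum_js_j^2\left(|s_j|+(Rt)_j\right).$$

Minimizing over $s$ gives $2\nu\|t\|_3^3-\frac8{27}\|Tt\|_3^3$. Thus the network is infinitesimally duplomonotone for all rate constants if and only if

$$4\|T\|_{3\to3}^3\le27\nu.$$

Suppose that this could be decided in polynomial time. Replacing $T$ by $\rho T$ for a positive integer $\rho$, and bisecting over $\nu$, we would find $\|T\|_{3\to3}^3$ to within $27/(4\rho^3)$. A nonzero integer matrix has norm at least one, so $\rho=\lceil2/\eta\rceil$ gives relative error at most $\eta$ for any $\eta\in(0,1)$. By [7], this implies $\mathrm P=\mathrm{NP}$. ∎
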